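# Evaluating Positive Unlabeled Learning without a Test Set: A One-Vote Band for the Lift Curve of ProbTagging Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2020) estimate the lift curve of a fixed model from positive unlabeled (PU) test data. Separately, their ProbTagging method scores each sample by counting the observed positives among its $k$ nearest neighbors. We ask whether the lift curve of this score can be estimated from the same labels that define it. The estimate can be inconsistent, but only in the pessimistic direction, and one extra vote for each observed positive makes up for the loss. The two resulting curves enclose the true one for all $k$ and all thresholds at once, in every dimension and at every class prior.

With $m$ observed positives, the worst-case error of this band is $m^{-1/3}$ up to logarithmic factors. The worst-case probability of a constant error is $\exp(-m^{1/2+o(1)})$. The proof also shows that the largest number of fixed points of a loopless unweighted threshold network on $N$ vertices is $2^{N-N^{1/2+o(1)}}$.

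## 1. Introduction

In fraud detection, recommendation and fault monitoring, a data set may have a million samples and only a few hundred confirmed positives. Every confirmed positive reserved for testing is lost for training, so evaluation is unusually expensive in these applications.

Jiang et al. (2020) give two tools for this setting. For model evaluation, they show that the area under the lift curve (AUL) of a fixed model can be estimated without the class prior. For model training, they propose ProbTagging. It tags an unlabeled sample as positive with probability $\mathit{Cred}_k$, the proportion of observed positives among its $k$ nearest neighbors. They choose $k$ by inspecting the expected number of tags, which does not measure whether the tags are right.

It is natural to apply the first tool to the second: compute the AUL of $\mathit{Cred}_k$ on the training set, and take the best $k$. Their theorem does not cover this, because the score now depends on the labels used to evaluate it. No sample votes for itself, but one label may affect every other score, and both $k$ and the threshold are chosen from the data.

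We show that this procedure does not overfit. The training lift curve is a lower confidence bound for the true one, and shifting it by one vote gives an upper confidence bound. The shift cannot be removed, so the result is not a concentration inequality around the true curve. It rests on the fact that every vote has weight 0 or 1. The results concern the tagging score on the given samples, and do not cover the ensemble later trained on the tags.

Section 2 gives the setting and earlier work. Section 3 states the band and reduces it to an inequality for threshold networks, which Section 4 proves. Section 5 gives matching lower bounds, and Section 6 concludes.

## 2. Background and Related Work

We first fix notation, and then review evaluation for positive negative (PN) data and for PU data.

### 2.1 Problem Settings

Fix any raw set $\{(\vec x_i,y_i)\}_{i=1}^n$, and let $P=\{i:y_i=+1\}$. Each $i\in P$ is observed independently with probability $\theta_{\mathrm O}$, and negatives are never observed. Let $S$ be the set of observed positives, $\xi_i=\mathbb I(i\in S)$, and
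$$m=\theta_{\mathrm O}|P|=\mathbb E|S|.$$
A random raw set is covered by conditioning on it.

Let $N_k(i)$ consist of the $k$ nearest samples other than $i$, with ties broken by index. Every sample, observed or not, receives
$$c_k(i)=|N_k(i)\cap S|=k\cdot\mathit{Cred}_k(i)$$
votes. The sensitivity on a set $T$ at an integer threshold $t$ is
$$\alpha_T(k,t)=\frac1{|T|}\sum_{i\in T}\mathbb I(c_k(i)\ge t).$$

The PU and PN lift curves plot $\alpha_S$ and $\alpha_P$ against the fraction of all samples with at least $t$ votes, with linear interpolation. Let $F_k(t)$ be the fraction of samples with fewer than $t$ votes, plus half the fraction with exactly $t$. The two areas are
$$\mathrm{AUL}_{\mathrm{PU}}(k)=\frac1{|S|}\sum_{i\in S}F_k(c_k(i)),\qquad \mathrm{AUL}_{\mathrm{PN}}(k)=\frac1{|P|}\sum_{i\in P}F_k(c_k(i)).$$
A superscript $\pm$ means that $F_k(c_k(i))$ is replaced by $F_k(c_k(i)\pm1)$. Both $\mathrm{AUL}_{\mathrm{PU}}$ and $\mathrm{AUL}^+_{\mathrm{PU}}$ are computable from PU data.

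The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 PN Learning

Leave-one-out analysis of nearest neighbor rules goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). The exponential bounds of Celisse and Mary-Huard (2018) take the form $\exp(-n\epsilon^2/(C_dk^2))$ for leave-one-out, where $C_d$ grows exponentially with the dimension. They are uninformative once $k$ exceeds $\sqrt n$. Azadkia (2019) obtains a bound uniform in $k$ for squared loss with fixed features, again with constants depending on the dimension.

Large $k$ is a real obstacle for thresholded votes. For the global majority rule, leave-one-out has mean squared error of order $n^{-1/2}$ (see Nachum et al., 2026). A pessimistic bias of pooled leave-one-out AUC has also been documented (Airola et al., 2011). We know of no earlier one-sided guarantee that is uniform over $k$, the threshold and the dimension.

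### 2.3 PU Learning

Claesen et al. (2015) bound performance curves using the ranks of known positives. Jain et al. (2017) correct such curves using the class prior. Theorem 3.1 of Jiang et al. (2020) compares the PU and PN sensitivities, with an exponentially small failure probability. These methods evaluate a score that is given independently of the evaluation labels.

## 3. AUL Estimation without a Test Set

Define the error of the one-vote band by
$$\Gamma=\max_{1\le k<n}\ \max_{t\in\mathbb Z}\ \max\big\{\alpha_S(k,t)-\alpha_P(k,t),\ \ \alpha_P(k,t)-\alpha_S(k,t-1)\big\},$$
with $\Gamma=1$ if $S$ is empty. Thus, for all $k$ and $t$,
$$\alpha_S(k,t)-\Gamma\ \le\ \alpha_P(k,t)\ \le\ \alpha_S(k,t-1)+\Gamma .$$

**Theorem 3.1.** *For every $A>0$ there is a constant $C_A$ such that, for every raw set and every $\theta_{\mathrm O}$ with $m\ge2$,*
$$\Pr\big[\Gamma>C_A\,m^{-1/3}\log^2m\big]\le m^{-A}.\tag{1}$$
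*Moreover, for $0<\epsilon\le1$,*
$$\Pr[\Gamma>\epsilon]\le Cm^4\exp\big(-c\,\epsilon^{5/2}\sqrt m/\log^2m\big).\tag{2}$$

We deduce this from a statement with no geometry in it. A *threshold network* of size $N$ consists of rows $a_1,\dots,a_N\in\{0,1\}^N$ with $a_{ii}=0$, and thresholds $\tau_i\in\mathbb Z+\frac12$. For $\xi$ uniform on $\{0,1\}^N$, put
$$g_i=a_i\cdot\xi-\tau_i,\qquad H_i=\operatorname{sgn}g_i,\qquad \sigma_i=2\xi_i-1,\qquad Z=\sum_i\sigma_iH_i .$$

**Theorem 3.2.** *For every threshold network of size $N\ge2$, every $A>0$ and every $0<\epsilon\le1$,*
$$\Pr\big[Z>C_AN^{2/3}\log^2N\big]\le N^{-A},\tag{3}$$
$$\Pr[Z>\epsilon N]\le C\exp\big(-c\,\epsilon^{5/2}\sqrt N/\log^2N\big).\tag{4}$$

*Proof of Theorem 3.1 from Theorem 3.2.* Let $W$ be the maximum, over $k$ and $t$, of the two sums
$$\sum_{i\in P}(\xi_i-\theta_{\mathrm O})\operatorname{sgn}\big(c_k(i)-t+\tfrac12\big),\qquad -\sum_{i\in P}(\xi_i-\theta_{\mathrm O})\operatorname{sgn}\big(c_k(i)+\xi_i-t+\tfrac12\big).$$
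For any $h\in\{0,1\}^P$, its mean over $S$ minus its mean over $P$ equals
$$\frac1{2|S|}\sum_{i\in P}\Big(\xi_i-\frac{|S|}{|P|}\Big)(2h_i-1).$$
Apply this to $\mathbb I(c_k(i)\ge t)$ and to $\mathbb I(c_k(i)+\xi_i\ge t)$. The latter has mean $\alpha_S(k,t-1)$ over $S$, and mean at least $\alpha_P(k,t)$ over $P$. Therefore
$$2|S|\,\Gamma\le W+\big||S|-m\big|.$$
By the Chernoff bound, $\Pr[\Gamma>\epsilon]\le2e^{-c\epsilon^2m}+\Pr[W>\epsilon m]$.

We may assume $4/\sqrt m\le\epsilon\le 1$. We use the standard ghost sample argument. Let $\xi'$ be an independent copy of $\xi$, with observed set $S'$. Define $W'$ by replacing $\theta_{\mathrm O}$ with $\xi_i'$ in the two sums. Given $\xi$, Chebyshev's inequality shows that the maximizing sum changes by at most $2\sqrt m$ with probability at least $3/4$. Hence
$$\Pr[W>\epsilon m]\le\tfrac43\Pr[W'>\epsilon m/2].$$

Condition on $\Omega=\{i:\xi_i\ne\xi_i'\}$ and on $\xi$ outside $\Omega$. This determines $S\cup S'$, which has at most $N=\lceil4m\rceil$ elements except with probability $e^{-cm}$. The vector $\xi_\Omega$ is uniform, and $\xi_i-\xi_i'=\sigma_i$ on $\Omega$.

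Each sum of the first kind is now the statistic $Z$ of a threshold network on $\Omega$, with votes from outside $\Omega$ absorbed into the thresholds. For the second kind, put $\bar a_i=\mathbf 1-a_i-e_i$. Then
$$-\operatorname{sgn}(a_i\cdot\xi_\Omega+\xi_i-\tau_i)=\operatorname{sgn}\big(\bar a_i\cdot\xi_\Omega-(|\xi_\Omega|-\tau_i)\big).$$
So such a sum is at most the maximum of $N+1$ statistics $Z$, one for each possible number $|\xi_\Omega|$ of ones.

The sets $N_k(i)\cap(S\cup S')$, $i\in\Omega$, increase with $k$, so together they take $O(N^2)$ values. There are $O(N)$ relevant thresholds $t$. Thus $W'$ is bounded by the maximum of $O(N^4)$ statistics $Z$.

Pad each network to size $N$ with isolated vertices. This adds an independent symmetric variable to $Z$, and so costs at most a factor 2 in the tail bound. We obtain
$$\Pr[\Gamma>\epsilon]\le Ce^{-c\epsilon^2m}+CN^4\sup\Pr[Z>\epsilon m/2],$$
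where the supremum is over networks of size $N$. Now (4) gives (2), and (3) with $A+5$ in place of $A$ gives (1). Bounded values of $m$ are absorbed in the constants. $\square$

**Corollary 3.3.** *For all $k$,*
$$\mathrm{AUL}_{\mathrm{PU}}(k)-\Gamma\le\mathrm{AUL}_{\mathrm{PN}}(k)\le\mathrm{AUL}^+_{\mathrm{PU}}(k)+\Gamma .$$
*If $\hat k$ maximizes $\mathrm{AUL}_{\mathrm{PU}}$, then $\mathrm{AUL}_{\mathrm{PN}}(\hat k)\ge\max_k\mathrm{AUL}^-_{\mathrm{PN}}(k)-2\Gamma$.*

*Proof.* On the integers, $F_k$ is a convex combination of the step functions $\mathbb I(\cdot\ge t)$. Averaging the band with these weights gives the first claim, and also $\mathrm{AUL}^-_{\mathrm{PN}}(k)\le\mathrm{AUL}_{\mathrm{PU}}(k)+\Gamma$. The second claim follows from the definition of $\hat k$. $\square$

So $k$ can be tuned on all the labels, and the winning training AUL remains a valid lower estimate. Up to $2\Gamma$, the chosen $k$ does as well as any competitor whose positives are handicapped by one vote.

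## 4. Design of the Proof

This section proves Theorem 3.2. We may assume that $N$ is large.

### 4.1 Overview

We split the coordinates into blocks and try to forecast each $H_i$ without looking inside the block of $i$. The forecast may use the votes of a few selected vertices, called anchors. There are three ingredients.

1. Given the earlier anchors, a new forecast is seldom wrong.
2. Few forecasts can copy the vertex's own label.
3. Forecasts that ignore their own block have little correlation with its labels.

For a list $I$ of anchors, its *transcript* is $T_I(\xi)=(a_i\cdot\xi,\ \xi_i)_{i\in I}$. For a block $B\subseteq\{1,\dots,N\}$, the *fiber* of $\xi$ is
$$\{\eta\in\{0,1\}^N:\ \eta=\xi\text{ outside }B,\ \ T_I(\eta)=T_I(\xi)\},$$
regarded as a subset of $\{0,1\}^B$.

Fix a small absolute constant $\kappa\le1/108$, specified in Step 2. A random variable $G$ is *sharp at* $z\ne0$ if
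$$\Pr\big[|G-z|\le\kappa|z|\big]\ge1-\kappa.$$
All such $z$ have the same sign, since any two of these events intersect.

For $b\in\{0,1\}$, draw $\eta$ uniformly from the fiber subject to $\eta_i=b$. If $g_i(\eta)$ is sharp at some $z$, define the *forecast* $f_{i,b}=\operatorname{sgn}z$. Otherwise, or if no such $\eta$ exists, put $f_{i,b}=0$.

We say that $i$ *misses on $B$ given $I$* if $f_{i,\xi_i}\ne H_i$. This event depends on $B$ only through $B\setminus\{i\}$.

### 4.2 The Three Steps

**Step 1.** The first lemma is a conditional version of the block argument for the noise stability of weighted majority (Peres, 2004).

**Lemma 4.1.** *Fix disjoint blocks $B_1,\dots,B_L$ and indices $i_1,\dots,i_q$. Let $u_1,\dots,u_q$ be independent and uniform on $\{1,\dots,L\}$, and independent of $\xi$. Let $X_t$ indicate that $i_t$ misses on $B_{u_t}$ given $(i_1,\dots,i_{t-1})$. Then, for an absolute constant $C_1$,*
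$$\Pr[X_t=1\mid X_1,\dots,X_{t-1}]\le\pi_L:=C_1/\sqrt L .$$

*Proof.* Condition on the following:

- $\xi$ outside the blocks, and the labels $\xi_{i_1},\dots,\xi_{i_t}$;
- the choices $u_1,\dots,u_{t-1}$;
- the contribution of every block to $a_{i_s}\cdot\xi$, for every $s<t$.

These data determine $X_1,\dots,X_{t-1}$. The blocks remain independent, and each has exactly the law used to define the forecast of $i_t$ on that block.

Write $G=g_{i_t}$ as a constant plus the independent block contributions $Y_1,\dots,Y_L$. Let $Y_u'$ be independent copies, and put $\Delta_u=|Y_u-Y_u'|$. If $i_t$ misses on $B_u$, then, given $Y$, the variable $G-Y_u+Y_u'$ is not sharp at $G$. This means that $\Pr[\Delta_u>\kappa|G|\mid Y]>\kappa$. The expected number of blocks with a miss is therefore at most
$$\kappa^{-1}\sum_u\Pr\big[|G|<\Delta_u/\kappa\big].$$

Given the unordered pairs $\{Y_u,Y_u'\}$, the variable $G$ is a constant plus $\sum_u\pm\Delta_u/2$, with independent uniform signs. Suppose that $\Delta_u>0$ is the $j$-th largest difference. By the Littlewood–Offord inequality of Erdős (1945), every open interval of length $\Delta_u$ contains $G$ with probability at most $j^{-1/2}$. The display is thus at most $C\kappa^{-2}\sqrt L$. Divide by $L$. $\square$

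**Step 2.** This is where the weights 0 and 1 are essential. The closing rank argument is of the kind used by Alon (2009) and Bukh (2017).

We need the following case of the small ball inequality of Rudelson and Vershynin (2013). If $\eta$ is uniform on a discrete cube $\{0,1\}^B$ and $\Pi$ is an orthogonal projection of rank $\rho$, then for every $z$,
$$\Pr\big[\|\Pi\eta-z\|<\sqrt\rho/4\big]\le2e^{-c_0\rho},\tag{5}$$
where $c_0>0$ is absolute. Choose $\kappa$ so that every set of size $p$ has at most $e^{c_0p/8}$ subsets of size at most $2\kappa p$.

**Lemma 4.2.** *If a fiber has density at least $e^{-\ell}$ in $\{0,1\}^B$, where $\ell\ge1$, then*
$$J=\{i\in B:\ f_{i,0}=-1,\ f_{i,1}=+1\}$$
*has at most $C\ell^2\log^2N$ elements.*

*Proof.* For $i\in J$, let $z_{i,0}<0<z_{i,1}$ be points of sharpness, and put $\lambda_i=z_{i,1}-z_{i,0}$. Since $|g_i|\ge1/2$, we have $\lambda_i\ge1/2$. Restrict $a_i$ to $B$ and set
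$$w_i=(a_i-\lambda_ie_i)/\lambda_i,\qquad\text{so that }\ \|w_i\|\le3\sqrt N.$$
Since $z_{i,\eta_i}-\lambda_i\eta_i=z_{i,0}$, there is a constant $\omega_i$ such that
$$|w_i\cdot\eta-\omega_i|\le\kappa\tag{6}$$
on at least a $1-\kappa$ fraction of the fiber. Let $p$ be the least even integer greater than $8(\ell+\log4)/c_0$.

*First, any $p$ of the rows $w_i$ form a matrix with fewer than $p/2$ singular values at least $9\kappa$.* Suppose otherwise. On at least half of the fiber, at most $2\kappa p$ of the constraints (6) fail. Hence we can delete a fixed set of at most $2\kappa p$ rows so that the remaining constraints all hold on at least a $\frac12e^{-\ell-c_0p/8}$ fraction of the cube.

By interlacing, the remaining matrix has $\rho\ge p/4$ singular values at least $9\kappa$. Let $\Pi$ project onto their right singular vectors. For a fixed $z$, the remaining constraints imply
$$\|\Pi\eta-z\|\le\sqrt p/9<\sqrt\rho/4.$$
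By (5), $\frac12e^{-\ell-c_0p/8}\le2e^{-c_0p/4}$, contrary to the choice of $p$.

*Second, all $w_i$ lie within distance $1/2$ of a subspace of dimension $O(p\log N)$.* Suppose they lie within distance $D>1/2$ of a subspace $V$. While some $w_i$ is farther than $D/2$ from the current subspace, add it to that subspace.

If $p$ rows are added, their projections onto the original $V^\perp$ span a volume greater than $(D/2)^p$. The squared singular values of these projections sum to at most $pD^2$. At least half of the singular values are below $9\kappa$, since projection does not increase them. So the volume is at most $(\sqrt2D\cdot9\kappa)^{p/2}$. This forces $D<54\kappa\le1/2$, a contradiction.

Thus fewer than $p$ additions halve $D$. Starting from $V=\{0\}$ and $D=3\sqrt N$, we reach the required subspace $V$ after $O(\log N)$ rounds.

*Finally, we bound $|J|$.* Choose $v_i\in V$ with $\|v_i-(a_i-\lambda_ie_i)\|\le\lambda_i/2$. For $i,j\in J$, put $Q_{ij}=v_{ij}(v_{ij}-1)$. Each row of $Q$ is a combination of vectors of $V$ and their coordinatewise products, restricted to $J$. Hence
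$$\operatorname{rank}Q\le(\dim V)^2+\dim V.$$
Since $a_{ii}=0$, we have $v_{ii}\le-\lambda_i/2$. Since $a_{ij}\in\{0,1\}$, it follows that
$$Q_{ii}\ge\tfrac{\lambda_i}2\big(1+\tfrac{\lambda_i}2\big),\qquad |Q_{ij}|\le|v_{ij}-a_{ij}|\big(1+\tfrac{\lambda_i}2\big)\quad(j\ne i).$$
Divide each row by its diagonal entry. The resulting matrix has trace $|J|$ and squared Frobenius norm at most $2|J|$. Its rank is at least the squared trace divided by the squared Frobenius norm, so $|J|\le2\operatorname{rank}Q$. $\square$

**Step 3.** We combine forecasts across nested partitions, following the telescoping method of Feldman and Vondrák (2019) and Bousquet et al. (2020).

Take nested partitions of $\{1,\dots,N\}$ at levels $l=0,\dots,l_*$. Level $l$ has $2^l$ blocks, possibly empty, and $L=2^{l_*}\le N$. Given an anchor list $I_l$, let $M_l$ count the vertices that miss on their own level-$l$ block. Put $M_{-1}=N$.

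**Lemma 4.3.** *Fix the partitions and an integer $q\ge1$. With probability at least $1-e^{-q}$, all choices of lists $I_0,\dots,I_{l_*}$ of length at most $q$ satisfy*
$$Z\le C\Big(M_{l_*}+Lq^2\log^4N+\sum_{l=0}^{l_*}\sqrt{2^l\,q\log N\,(M_l+M_{l-1})}\Big).\tag{7}$$

*Proof.* Put $\ell=10q\log N$. A *description* is a list of length at most $q$ together with a value of its transcript. There are at most $N^{3q}$ descriptions.

Write $f^l$ for the forecasts at level $l$, with $f^{-1}=0$, and put $d_i^l=f^l_{i,0}-f^{l-1}_{i,0}$. For a level-$l$ block $B$, consider the three vectors
$$(d_i^l)_{i\in B},\qquad(\mathbb I(d_i^l\ne0))_{i\in B},\qquad(\mathbb I(f_{i,0}^l=0))_{i\in B}.$$
They are determined by two descriptions and by $\xi$ outside $B$. For fixed descriptions, Hoeffding's inequality shows that each such vector $v$ satisfies
$$\Big|\sum_{i\in B}\sigma_iv_i\Big|\le\sqrt{2\ell}\,\|v\|\tag{8}$$
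except with probability $2e^{-\ell}$. Also, $\xi$ lies in some fiber on $B$ of density below $e^{-\ell}$ with probability at most $N^{3q}e^{-\ell}$.

There are at most $2N$ blocks. By a union bound, outside probability $14N^{1+6q}e^{-\ell}\le e^{-q}$, inequality (8) always holds and all fibers of $\xi$ have density at least $e^{-\ell}$. Work on this event. For either of the two indicator vectors, with support $T$, inequality (8) gives
$$|T|\le4\,|\{i\in T:\xi_i=0\}|+2\ell.\tag{9}$$

If $\xi_i=0$ and $d_i^l\ne0$, then $i$ misses at level $l$ or $l-1$, where every vertex counts as missing at level $-1$. By (9), at most $4(M_l+M_{l-1})+2^{l+1}\ell$ entries of $d^l$ are nonzero. Summing (8) over blocks and applying Cauchy–Schwarz gives
$$\sum_i\sigma_id_i^l\le C\sqrt{2^l\ell(M_l+M_{l-1})}+C2^l\ell .$$
Summing over $l$ bounds $\sum_i\sigma_if^{l_*}_{i,0}$ by the right side of (7).

It remains to bound $\sum_i\sigma_i(H_i-f^{l_*}_{i,0})$. Each term is at most 2, and it can be positive only in three cases:

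- Vertex $i$ misses at level $l_*$. There are $M_{l_*}$ such vertices.
- We have $f^{l_*}_{i,0}=0$. By (9), there are at most $4M_{l_*}+2L\ell$ such vertices.
- We have $f^{l_*}_{i,0}=-1$ and $f^{l_*}_{i,1}=+1$. By Lemma 4.2, there are at most $CL\ell^2\log^2N$ such vertices.

This proves (7). $\square$

### 4.3 Parameter Selection

Give each vertex an independent uniform point of $[0,1)$, and use the dyadic intervals of length $2^{-l}$ to define the level-$l$ blocks. We choose anchors greedily to prove (3), and at random to prove (4).

*Proof of (3).* Let $q=\lceil(A+2)\log N\rceil$, and let $L$ be a power of two within a factor 2 of $N^{2/3}/\log^4N$. Fix a level $l$ and write $\pi=\pi_{2^l}$. Call a sequence of vertices *surprising* if they lie in different blocks, and each misses on its own block given its predecessors.

Fix $q$ distinct vertices, and condition on the blocks of all other vertices. Apply Lemma 4.1 to the blocks with these $q$ vertices removed, taking $u_t$ to be the block assigned to $i_t$. When the $u_t$ are distinct, the reduced block is exactly the block of $i_t$ minus $i_t$. So the sequence is surprising with probability at most $\pi^q$.

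By Markov's inequality, outside probability $e^{-q}$ there are fewer than $(e\pi N)^q$ surprising sequences of length $q$. Outside a further probability $Le^{-N/(3L)}$, all blocks have at most $2N/2^l$ elements.

Suppose that every list of length less than $q$ had more than $e\pi N+2qN/2^l$ misses. Then every shorter surprising sequence would have more than $e\pi N$ extensions, contradicting the count. So some list satisfies
$$M_l\le CN(2^{-l/2}+q2^{-l}).$$

Choose such a list at each level. For large $N$ we have $q\le\sqrt L$, and (7) gives
$$Z\le C\Big(N/\sqrt L+Lq^2\log^4N+qL^{1/4}\sqrt{N\log N}\Big)\le C_AN^{2/3}\log^2N .$$
The total failure probability is at most $N^{-A}$ for large $N$. $\square$

*Proof of (4).* Let $r\ge1$ and $\delta=(r\log^2N)^{2/5}N^{-1/5}$. It suffices to show that $Z\le C\delta N$ outside probability $5e^{-r}$. We may assume $\delta\le1$. Take a power of two $L\in[\delta^{-2},2\delta^{-2})$, and let $q=\lceil r/\delta\rceil$.

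Draw $i_1,\dots,i_q$ uniformly and independently of everything else. Apply Lemma 4.1 to the finest partition, with fresh choices $u_t$. It gives $\mathbb E\exp(\sum_tX_t)\le e^{2\pi_Lq}$. By the inequalities of Jensen and Markov, all but an $e^{-r}$ fraction of the $\xi$ satisfy
$$\mathbb E\Big[\sum_tX_t\,\Big|\,\xi\Big]\le2\pi_Lq+r.$$

Let $M$ be the minimum of $M_{l_*}$ over lists of length at most $q$. Given $\xi$ and the indices, $B_{u_t}\setminus\{i_t\}$ has the same law as the block of $i_t$ minus $i_t$. Since $i_t$ is uniform, $\mathbb E[X_t\mid\xi]\ge\mathbb E[M\mid\xi]/N$. For the above $\xi$ we thus have $\mathbb E[M\mid\xi]\le C\delta N$. Hence $M\le2C\delta N$ with probability at least $1/2$ over the partitions.

By Markov's inequality, for all but a $4e^{-q}\le4e^{-r}$ fraction of the $\xi$, the conclusion of Lemma 4.3 holds with probability at least $3/4$ over the partitions. Some choice of partitions then has both properties. Using $M_l\le N$ in the last term of (7), we get
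$$Z\le C\Big(\delta N+Lq^2\log^4N+\sqrt{LqN\log N}\Big)\le C\delta N,$$
because $r^2\log^4N=\delta^5N$. $\square$

## 5. Evaluation on Worst-Case Data Sets

We now test the bounds on three explicit families. All results in this section are proved rather than simulated.

### 5.1 Data Sets

Take $\theta_{\mathrm O}=1/2$. Each family allows arbitrarily many negatives.

**One cluster.** All positives coincide, the negatives are far away, and $k=|P|-1$.

**Many clusters.** There are $L+1$ widely separated clusters $C_0,\dots,C_L$, each of $K=k+1$ coinciding positives. Here $L=\lceil\sqrt K/c_1\rceil$, with $c_1$ fixed below. The negatives are displaced from $C_0$ by distinct orthonormal vectors, and $n\ge|P|^2$. They all have the same $k$ neighbors, which lie in $C_0$.

**Grid.** Let $P=\{1,\dots,h\}^2$ with $h$ even. Join two cells if they differ in both coordinates, and let $k=(h-1)^2$ be the degree of this graph. Place each cell at the indicator vector of its incident edges, and place the negatives far away. Squared distances are $2k-2$ for adjacent cells and $2k$ otherwise, so $N_k$ is the graph neighborhood.

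### 5.2 Results

**Theorem 5.1.** *The following hold as $m\to\infty$ along these families.*

*(a) For one cluster, $\max_t(\alpha_P(k,t)-\alpha_S(k,t))\ge1/3$ with probability tending to one.*

*(b) For many clusters, $\Gamma\ge\mathrm{AUL}_{\mathrm{PU}}(k)-\mathrm{AUL}_{\mathrm{PN}}(k)\ge cm^{-1/3}$ with probability at least $c$.*

*(c) For the grid, $\Pr[\Gamma\ge1/2]\ge\exp(-C\sqrt m\log m)$.*

*Proof.* (a) Observed positives have $|S|-1$ votes, and hidden positives have $|S|$. At $t=|S|$, the difference is $1-|S|/|P|$, which tends to $1/2$ in probability.

(b) Let $t$ be the common vote count of the negatives. Put $X_j=|S\cap C_j|$ and $Y_j=X_j-K/2$. By the central limit theorem, there is an absolute $c_1>0$ such that, for large $K$ and $j\ge1$,
$$\mathbb E[Y_j\mathbb I(X_j>t)\mid t]\ge3c_1\sqrt K\qquad\text{whenever }|t-K/2|\le\sqrt K.$$

Every atom of $X_j$ has mass at most $K^{-1/2}$. So with probability bounded below, $|t-K/2|\le\sqrt K$ and $X_j\notin\{t,t+1\}$ for all $j\ge1$. Condition on this event and on $t$.

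The $X_j$, $j\ge1$, remain independent. The means of $Y_j$ and $Y_j\mathbb I(X_j>t)$ change by $O(1)$, and their variances remain $O(K)$. Also $|Y_0|\le\sqrt K+1$. By Chebyshev's inequality, with conditional probability tending to one,
$$\sum_{j=1}^LY_j\mathbb I(X_j>t)-\Big|\sum_{j=0}^LY_j\Big|\ge2c_1L\sqrt K\ge2K.$$

The function $F_k$ is within $1/|P|$ of $\phi(s)=\mathbb I(s>t)+\frac12\mathbb I(s=t)$. On $C_j$ with $j\ge1$, we have $\phi(c_k(i))=\mathbb I(X_j>t)$. Allowing a loss of $K$ from $C_0$, we obtain
$$\sum_{i\in P}\Big(\xi_i-\frac{|S|}{|P|}\Big)\phi(c_k(i))\ge K.$$
The difference of the two areas is therefore at least $(K-2)/|P|$. This has order $m^{-1/3}$, since $|P|$ has order $K^{3/2}$.

(c) Regard $\xi$ as a binary matrix. The vote count of a cell is $|S|$, minus its row sum, minus its column sum, plus its own label. If all row and column sums equal $h/2$, observed cells have exactly one more vote than hidden cells, and $\Gamma\ge1/2$.

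Among all margins with total $h^2/2$, these constant margins are the most likely. To see this, fix all but two rows, and fix the column sums of those two. The number of completions is a binomial coefficient, which does not decrease when the two row sums move closer together. The same applies to columns.

The total equals $h^2/2$ with probability at least $(h^2+1)^{-1}$. So the constant margins have probability at least $(h^2+1)^{-1}(h+1)^{-2h}$, and $m=h^2/2$. $\square$

### 5.3 Discussions

**Sharpness.** Part (a) shows that the extra vote is necessary. Parts (b) and (c) show that the rate $m^{-1/3}$ and the exponent $\sqrt m$ are optimal up to logarithms. In particular, the tail $e^{-cm}$ available with a test set cannot be recovered. The last two examples use growing dimension. We do not determine the optimal logarithms, or the optimal power of $\epsilon$ in (2).

**Fixed points.** A fixed point of the update $\xi_i\mapsto\mathbb I(a_i\cdot\xi>\tau_i)$ has $Z=N$. By (4), a threshold network has at most
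$$C\,2^N\exp(-c\sqrt N/\log^2N)$$
fixed points. The grid, padded with $O(\sqrt N)$ isolated vertices, has at least $2^N\exp(-C\sqrt N\log N)$. In contrast, general loopless monotone networks can have $2^N/N^{O(1)}$ fixed points (Gadouleau et al., 2015).

**Other similarities.** The proof of Theorem 3.1 uses only that the neighborhoods are nested, exclude their own sample, and are chosen without the observed labels. However, Theorem 3.2 fails for general nonnegative weights. Take $a_{ij}=(i-j)^2-1$ for $j\ne i$, and put $s_r=\sum_jj^r\xi_j$. Then
$$a_i\cdot\xi=(i^2-1)s_0-2is_1+s_2+\xi_i.$$
The triple $(s_0,s_1,s_2)$ takes $O(N^6)$ values. With thresholds fitted to its most likely value, $Z=N$ has probability at least $cN^{-6}$.

**PN classification.** The bound on $W$ in Section 3 also applies to $n$ independent labels with arbitrary probabilities $p_i$, taking $N=n$. For a vote classifier, $\frac1n\sum_i(\xi_i-p_i)H_i$ is its expected error on fresh labels at the same points, minus its leave-one-out error. So with high probability, leave-one-out underestimates this error by at most $O(n^{-1/3}\log^2n)$, simultaneously for all $k$ and in every dimension.

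## 6. Conclusion

The score behind ProbTagging can be evaluated and tuned on its own training labels. Its true lift curve lies between two observable curves that are one vote apart, up to an error of $m^{-1/3}$ times logarithmic factors. This error and the exponent $\sqrt m$ of the failure probability are both essentially optimal. It remains open which base learners preserve such a guarantee for the final ensemble.
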